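\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cX}{{\cal X}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cU}{{\cal U}}
\newcommand{\cW}{{\cal W}}
\newcommand{\cZ}{{\cal Z}}
\newcommand{\cE}{{\cal E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rna}{R^{na}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Source-Channel Matching for Positive Markov Sources: A Finite-State
Criterion at Regular Distortion Levels and a Weak-Memory Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we ask when a finite Markov source with positive transition
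probabilities can be matched to a channel, so that zero-delay codes reach the
distortion at which the nonanticipative rate distortion function equals
capacity. The channel may have any memory, feedback and cost, but only finitely
many transition laws, as every unifilar finite-state channel does. We assume
that the optimal one-step test channel is unique. This is automatic for binary
reproduction alphabets, and for Hamming distortion when the distortion is low or
the memory is weak. We prove that a matched channel exists if and only if an
optimal reproduction is generated by a finite automaton, and that uncoded
transmission over a unit memory channel is then matched. We also give a
necessary and sufficient condition for a prescribed positive unit memory channel
whose cost budget is tight. Finally, for Hamming distortion and generic,
sufficiently weak Markov perturbations of a memoryless source on $N\geq3$
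letters with distinct probabilities, we show that matching is possible below
distortion $(N-1)\mu_{\min}$ and impossible above it, apart from finitely many
levels that we do not treat.
\end{abstract}

\section{Introduction}

This paper is concerned with Joint Source-Channel Coding (JSCC) by
symbol-by-symbol codes, which may use the whole past but may not wait for future
source symbols. If such codes achieve distortion $D$ at cost $\kappa$, then
$\Rna(D)\leq C(\kappa)$, where $\Rna$ is the nonanticipative Rate Distortion
Function (RDF) \cite{gp} and $C$ is the information feedback capacity. The
source and the channel are matched when equality holds.

The memoryless case was settled by Gastpar, Rimoldi and Vetterli \cite{grv}. In
particular, a finite memoryless source can be matched to a finite channel at
every distortion level. For sources with memory, Kourtellaris, Stavrou and
Charalambous \cite[Theorem IV.2]{ksc} gave sufficient conditions. They assume
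that the optimal reproduction and the optimal channel input are stationary, and
that the optimal reproduction can be realized over the channel. They verify this
for the Binary Symmetric Markov Source (BSMS) and a binary channel with one
symbol of memory; see \cite{skc,kcb} for further work on this pair and on
Gaussian sources. Gorantla and Coleman \cite{gc} construct distortion and cost
functions that make a given stationary code optimal, and Varshney \cite{var}
designs unifilar channels on which a prescribed finite-state behaviour attains
capacity. Wood, Linder and Y\"uksel \cite{wly} show that finite memory codes
come arbitrarily close to the best zero-delay performance. To our knowledge,
these works leave two questions open: i) are stationarity and exact realization
necessary for matching, and ii) can every finite Markov source be matched to
some finite-state channel?

We study both questions for finite Markov sources with positive transition
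probabilities, and for channels with finitely many transition laws. The codes
may be randomized and time-varying, may have unbounded memory, and need only be
optimal in the limit. The first two results assume that $D$ is \emph{regular},
a uniqueness condition stated in Definition~\ref{d:reg}.

1) We prove that a matched channel exists if and only if $\Rna(D)$ has a
finite-state solution. In that case one can take a unit memory channel, with no
encoder and no feedback (Theorem~\ref{t:main}).

2) For a given positive unit memory channel with a tight cost budget, we prove
that stationarity and exact realization are necessary as well as sufficient, and
that the realization can be taken deterministic and finite-state
(Theorem~\ref{t:given}).

3) For Hamming distortion, we show that all these sources can be matched at low
distortion (Proposition~\ref{p:low}). For generic sources with weak memory and
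at least three letters, we locate a threshold above which no channel of our
class is matched, finitely many levels being left aside (Theorem~\ref{t:thr}).
Thus arbitrarily weak memory can destroy the matching property of memoryless
sources.

\section{Symbol-by-Symbol Codes over Channels of Finite Type}

All alphabets are finite and logarithms are natural. Let $\Delta$ be the set of
laws on $\cX=\{1,\dots,N\}$. Laws are rows and functions are columns, so
$qv=\sum_xq(x)v(x)$. Logarithms, exponentials and the product $\circ$ of vectors
are taken componentwise, and in such expressions we do not distinguish rows from
columns. We write $\osc v=\max v-\min v$, $|\cdot|$ for the Euclidean norm, and
$H$ for entropy.

\begin{definition}(Source)
The source $X_0,X_1,\dots$ is a stationary Markov chain on $\cX$ with marginal
$\mu$ and transition matrix $T$, where $t=\min_{x,x'}T(x,x')>0$. The distortion
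function is $\rho:\cX\times\cY\to[0,\rho_{\max}]$, and $\rho_y=\rho(\cdot,y)$.
\end{definition}

Let $\tau=\frac12\max_{x,x'}\|T(x,\cdot)-T(x',\cdot)\|_1<1$, so that
$\osc(Tv)\leq\tau\osc v$. The set $\Pi=\{\pi T:\pi\in\Delta\}$ is compact and
convex, it contains $\mu$, and its elements have all entries at least $t$.

\begin{definition}(Channel)
A channel from $\cA$ to $\cB$ consists of conditional laws
$P_{B_i|B^{i-1},A^i}$, $i\geq0$, and cost functions
$c_{0,n}(a^n,b^{n-1})\geq0$. It is of \emph{finite type} if the set $\cW$ of all
the laws $P_{B_i|B^{i-1},A^i}(\cdot|b^{i-1},a^i)$ on $\cB$ is finite. It has
\emph{unit memory} if these laws have the form $W(b_i|a_i,b_{i-1})$ for $i\geq1$
and $c_{0,n}=\sum_{i=1}^n\gamma(a_i,b_{i-1})$. A unit memory channel is
\emph{positive} if all entries of $W$ are positive.
\end{definition}

Every unifilar finite-state channel with a fixed initial state is of finite
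type, because its state is a function of the past inputs and outputs. Channels
with a hidden random state need not be.

\begin{definition}(Symbol-by-Symbol Code)
A code of length $n+1$ consists of encoders $P_{A_i|A^{i-1},B^{i-1},X^i}$ and
decoders $P_{Y_i|Y^{i-1},B^i}$, $0\leq i\leq n$. At time $i$ the variables
$X_i,A_i,B_i,Y_i$ are drawn in this order from the source, encoder, channel and
decoder. The pair $(D,\kappa)$ is \emph{achievable} if there are codes, one for
each $n$, with
\[
\limsup_{n}\frac1{n+1}\sum_{i=0}^n\E\rho(X_i,Y_i)\leq D,\qquad
\limsup_n\frac{\E c_{0,n}}{n+1}\leq\kappa .
\]
\end{definition}

Replacing $Y_i$ by a Bayes estimate based on $B^i$ does not increase the
distortion or change the cost. We therefore take $Y_i$ to be a function of
$B^i$.

Let $C_{0,n}(\kappa)$ be the supremum of
$\frac1{n+1}\sum_{i=0}^nI(A^i;B_i|B^{i-1})$ over inputs
$\{P_{A_i|A^{i-1},B^{i-1}}\}$ with $\E c_{0,n}\leq(n+1)\kappa$, where
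$\sup\emptyset=-\infty$. The information capacity is
$C(\kappa)=\lim_{\eta\downarrow0}\limsup_nC_{0,n}(\kappa+\eta)$. Given
$(A^i,B^{i-1})$, the output $B_i$ is independent of $X_i$. Hence codes achieving
$(D,\kappa)$ satisfy
\begin{equation}\label{e:cap}
\limsup_n\frac1{n+1}\sum_{i=0}^n
\Big[I(X_i;B_i|B^{i-1})+I(A^i;B_i|X_i,B^{i-1})\Big]\leq C(\kappa).
\end{equation}

\section{Nonanticipative RDF}

\begin{definition}(Nonanticipative RDF)
Let $\Rna_{0,n}(D)$ be the minimum of $\frac1{n+1}I(X^n;Y^n)$ over kernels
$\otimes_{i=0}^nP_{Y_i|Y^{i-1},X^i}$ with average distortion at most $D$, and
let $\Rna(D)=\lim_n\Rna_{0,n}(D)$. Throughout,
$D>D_{\min}=\sum_x\mu(x)\min_y\rho(x,y)$.
\end{definition}

This section collects the dynamic programming facts that we need. The
formulation in terms of posteriors, and the use of the convexity of
$H(\pi T)-H(\pi)$, follow Miao and Xing \cite{mx}. Equation \eqref{e:foc} is an
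average cost form of the dynamic logit rule of Steiner, Stewart and Mat\v{e}jka
\cite{ssm}; see \cite{hcs} for a finite horizon treatment of the nonanticipative
RDF. We prove the versions that we use.

\subsection{The Optimality Equation}

Given $q\in\Delta$, a kernel $V$ from $\cX$ to a finite set $\cB$, and a map
$g:\cB\to\cY$, let $I(q,V)$ be the mutual information, $\bar\rho(q,V,g)$ the
mean of $\rho(X,g(B))$, and $\pi_b$ the posterior given $B=b$. When $\cB=\cY$
and $g$ is the identity, we write $K$ for $V$ and omit $g$.

Fix $s\geq0$ and put $L=s\rho_{\max}/(1-\tau)$. Let ${\cal J}$ be the set of
concave $J:\Delta\to\mathbb R$ such that $J-H$ is convex, $J(\mu)=0$, and
$|J(q)-J(q')|\leq\frac L2\|q-q'\|_1$.

\begin{lemma}\label{l:bell}
There are $J\in{\cal J}$ and $\lambda=\lambda(s)$ such that, for all
$q\in\Delta$,
\begin{equation}\label{e:bell}
J(q)+\lambda=\min_K\Big\{I(q,K)+s\bar\rho(q,K)+\sum_y(qK)(y)J(\pi_yT)\Big\}.
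\end{equation}
The functions $F_y(\pi)=-H(\pi)+s\pi\rho_y+J(\pi T)$ are strictly convex, and
$J-H+\lambda$ is the lower convex envelope of $\min_yF_y$.
\end{lemma}

\begin{proof}
Let $J\in{\cal J}$, and call the right side of \eqref{e:bell} $\Gamma J(q)$. We
have $J(q)=\min_{v\in{\cal V}}qv$, where ${\cal V}$ consists of the $v$ with
$\osc v\leq L$ and $pv\geq J(p)$ for all $p\in\Delta$. Also
$I(q,K)=\min_Q\sum_xq(x)\mathbb D(K(\cdot|x)\|Q)$. Minimizing first over $K$
gives
\[
\Gamma J(q)=\min_{Q,\ v_y\in{\cal V}}\ \sum_xq(x)
\Big[-\log\sum_yQ(y)e^{-s\rho(x,y)-(Tv_y)(x)}\Big].
\]
The bracket has oscillation at most $s\rho_{\max}+\tau L=L$. So $\Gamma J$ is
concave and obeys the Lipschitz bound.

Next, $H(\pi T)-H(\pi)$ is strictly convex. To see this, let a fair bit $\Theta$
choose between laws $\pi\neq\pi'$ for $X_0$, and draw $X_1$ from $T(X_0,\cdot)$.
The midpoint Jensen gap is $I(\Theta;X_0)-I(\Theta;X_1)=I(\Theta;X_0|X_1)$,
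which is positive because $T>0$. Adding the convex function
$s\pi\rho_y+(J-H)(\pi T)$ shows that $F_y$ is strictly convex. Now
$\Gamma J(q)-H(q)$ is the minimum of $\sum_yQ(y)F_y(\pi_y)$ over decompositions
$q=\sum_yQ(y)\pi_y$. By convexity, allowing several posteriors with the same
label $y$ does not lower this minimum. Hence $\Gamma J-H$ is the convex envelope
of $\min_yF_y$.

Thus $J\mapsto\Gamma J-\Gamma J(\mu)$ maps ${\cal J}$ into itself. In the
uniform norm this map is continuous, and ${\cal J}$ is compact, convex and
contains $0$. Schauder's theorem gives a fixed point.
\end{proof}

Define the slack
\begin{equation}\label{e:slack}
\sigma(q,V,g)=\sum_b(qV)(b)F_{g(b)}(\pi_b)+H(q)-J(q)-\lambda .
\end{equation}
It is continuous, and nonnegative by Lemma~\ref{l:bell}. Call a process $B^n$
\emph{causal} if $B^i\leftrightarrow X^i\leftrightarrow X_{i+1}$ for all $i$,
and let $Y_i$ be a function of $B^i$. Conditionally on $B^{i-1}$, let $q_i$ be
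the law of $X_i$, let $V_i$ be the kernel from $X_i$ to $B_i$, and let $g_i$ be
the map from $B_i$ to $Y_i$. Then $q_0=\mu$ and $q_{i+1}=\pi_{B_i}T\in\Pi$.
Summing \eqref{e:slack} gives
\begin{equation}\label{e:tel}
\sum_{i=0}^n\Big[I(X_i;B_i|B^{i-1})+s\E\rho(X_i,Y_i)\Big]
=(n+1)\lambda-\E J(q_{n+1})+\sum_{i=0}^n\E\sigma(q_i,V_i,g_i).
\end{equation}

Take $B=Y$. Then $I(X^n;Y^n)\geq\sum_iI(X_i;Y_i|Y^{i-1})$. If each $Y_i$ is
drawn from $X_i$ by a minimizer of \eqref{e:bell} at $q_i$, equality holds and
the slacks vanish. So $\lambda_n(s)=\min_{D'}[\Rna_{0,n}(D')+sD']$ is within
$L/(n+1)$ of $\lambda(s)$. Since $\Rna_{0,n}$ is convex,
$\Rna_{0,n}(D)=\max_{s\geq0}[\lambda_n(s)-sD]$. Since
$\lambda_n(s)\leq\log N+sD_{\min}$, only $s\leq\log N/(D-D_{\min})$ can be a
maximizer. Therefore the limit $\Rna(D)$ exists, and
\begin{equation}\label{e:dual}
\Rna(D)=\max_{s\geq0}\,[\lambda(s)-sD].
\end{equation}
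We call a maximizer a \emph{slope} at $D$. Slopes are positive when
$\Rna(D)>0$. By \eqref{e:cap}, \eqref{e:tel} and \eqref{e:dual}, every
achievable pair satisfies
\begin{equation}\label{e:dpi}
\Rna(D)\leq C(\kappa).
\end{equation}

\begin{lemma}\label{l:tight}
Let $s>0$ and $q,q'\in\Pi$.

(i) There are unique vectors $v(q)$ and $w(q)$ such that
$pw(q)+H(p)\leq J(p)\leq pv(q)$ for all $p\in\Delta$, with equalities at $p=q$.
They satisfy $w(q)=v(q)+\log q$, $\osc v(q)\leq L$, and
$|v(q)-v(q')|\leq|q-q'|/t$.

(ii) Call $\pi$ \emph{tight for $y$ at $q$} if $F_y(\pi)=\pi w(q)+\lambda$. Each
$y$ has at most one tight posterior at $q$. Moreover $\sigma(q,V,g)=0$ if and
only if $\pi_b$ is tight for $g(b)$ whenever $(qV)(b)>0$.

(iii) If $\pi$ is tight for $y$ at $q$, then $\pi$ is positive and
\begin{equation}\label{e:foc}
\log\pi=\lambda+w(q)-s\rho_y-Tv(\pi T).
\end{equation}
For Hamming distortion, $\pi(x)\leq e^{-s}\pi(y)$ for every $x\neq y$.
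\end{lemma}

\begin{proof}
We use Gibbs' formula: $\min_p[pa-H(p)]=-\log\sum_xe^{-a(x)}$, attained only at
$p\propto e^{-a}$.

(i) Supporting vectors $v$ and $w$ exist because $q$ is interior, $J$ is concave
and $J-H$ is convex. For any such pair, $p(v-w)-H(p)$ has minimum $0$ at $q$, so
$q=e^{w-v}$. This gives the relation between $v$ and $w$ and the uniqueness of
both. The Lipschitz bound on $J$ gives $\osc v\leq L$. Put $\xi=v(q)-v(q')$.
From $pw(q)+H(p)\leq pv(q')$ we get $qe^{\xi}\leq1$, and likewise
$q'e^{-\xi}\leq1$. Add these, using $e^z-1-z\geq0$ and $q,q'\geq t$:
\[
0\geq(q-q')\xi+t\sum_x\big(e^{\xi(x)}+e^{-\xi(x)}-2\big)
\geq-|q-q'||\xi|+t|\xi|^2 .
\]

(ii) We have $F_y(p)\geq J(p)-H(p)+\lambda\geq pw(q)+\lambda$ for all $p$, and
$\sigma=\sum_b(qV)(b)[F_{g(b)}(\pi_b)-\pi_bw(q)-\lambda]$. Uniqueness follows
from strict convexity.

(iii) For every $y'$ and $p$,
\[
p\big[s\rho_{y'}+Tv(\pi T)-w(q)-\lambda\big]-H(p)
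\geq F_{y'}(p)-pw(q)-\lambda\geq0,
\]
with equality at $(y',p)=(y,\pi)$. Gibbs' formula gives \eqref{e:foc}, and also
$\sum_x\pi(x)e^{s(\rho(x,y)-\rho(x,y'))}\leq1$. For Hamming distortion and
$y'\neq y$, the last inequality reads $(e^s-1)\pi(y')\leq(1-e^{-s})\pi(y)$.
\end{proof}

\subsection{Regular Levels and Stationary Solutions}

\begin{definition}(Regular Level)\label{d:reg}
The level $D$ is \emph{regular} if $\Rna(D)>0$ and, for some slope $s$ at $D$
and some $J$ as in Lemma~\ref{l:bell}, the minimizer in \eqref{e:bell} is unique
for every $q\in\Pi$.
\end{definition}

\begin{proposition}\label{p:reg}
Let $s>0$. In each of the following cases, the tight posteriors at any $q\in\Pi$
are linearly independent and the minimizer in \eqref{e:bell} is unique:
(i) $|\cY|=2$ and the two columns of $\rho$ differ;
(ii) the distortion is Hamming and $e^s>N/2$;
(iii) the distortion is Hamming and $\tau<1/N$.
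In cases (i) and (iii), every $D$ with $\Rna(D)>0$ is therefore regular.
\end{proposition}

\begin{proof}
Under independence, $q=\sum_yQ(y)\pi_y$ determines $Q$, and hence
$K(y|x)=Q(y)\pi_y(x)/q(x)$. It remains to prove independence.

(i) By \eqref{e:foc}, two letters with the same tight posterior have the same
column.

(ii) Suppose $\sum_ya_y\pi_y/\pi_y(y)=0$ with $a\neq0$. Both signs occur. Let
$n_\pm$ count the coefficients of each sign, and let $m_\pm$ be their largest
absolute values. Evaluating at the letters that attain $m_\pm$, and using
Lemma~\ref{l:tight}(iii), gives $m_+\leq e^{-s}n_-m_-$ and
$m_-\leq e^{-s}n_+m_+$. So $e^{2s}\leq n_+n_-\leq N^2/4$.

(iii) Put $\beta=\tau/(1-\tau)<1/(N-1)$. By \eqref{e:foc}, $\pi_y(x)$ is a
positive multiple of $e^{w(q)(x)}M(x,y)$, where
$M(x,y)=\exp(s1\{x=y\}+\zeta_y(x))$ and $0\leq\zeta_y\leq\beta s$. Restrict $x$
and $y$ to the letters that have a tight posterior. The matrix $(M(x,y)-1)$ has
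diagonal entries at least $e^s-1$, and its other entries lie in
$[0,\beta(e^s-1)]$. Its symmetric part is strictly diagonally dominant, hence
positive definite. Adding the all-ones matrix preserves positive definiteness,
so $M$ is nonsingular.
\end{proof}

For regular $D$ we fix $s$ and $J$ as in Definition~\ref{d:reg}. Let $K_q$ be
the minimizer at $q\in\Pi$, and let $Q_q=qK_q$. When $Q_q(y)>0$, let $\pi_y(q)$
be the posterior and put $\Phi_y(q)=\pi_y(q)T$. By uniqueness and compactness,
$K_q$ is continuous in $q$. By Lemma~\ref{l:tight}(iii), each vector
$K_q(y|\cdot)$ is positive or zero.

\begin{definition}(Stationary Solution)
A \emph{stationary solution} at a regular level $D$ is a law $\nu$ on $\Pi$ that
is invariant for the chain moving from $q$ to $\Phi_y(q)$ with probability
$Q_q(y)$, and that satisfies
\[
\int\bar\rho(q,K_q)\,d\nu=D,\qquad\int I(q,K_q)\,d\nu=\Rna(D).
\]
\end{definition}

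Let $S$ be the closed support of $\nu$. By invariance and continuity,
$\Phi_y(q)\in S$ whenever $q\in S$ and $Q_q(y)>0$. The next lemma uses
occupation measures, a standard tool for Markov decision processes \cite{bor}.

\begin{lemma}\label{l:lim}
Let $D$ be regular. For each $n$ let $B^n$ be causal, on a fixed finite
alphabet, and suppose that
\[
\limsup_n\frac1{n+1}\sum_{i=0}^nI(X_i;B_i|B^{i-1})\leq\Rna(D),\qquad
\limsup_n\frac1{n+1}\sum_{i=0}^n\E\rho(X_i,Y_i)\leq D .
\]
Let $\Lambda$ be a weak limit point of the time averages of the laws of
$(q_i,V_i,g_i)$. Then the law $\nu$ of $q$ under $\Lambda$ is a stationary
solution. Moreover, $\Lambda$-almost surely there are constants $c_b$ with
\begin{equation}\label{e:fac}
V(b|x)=c_bK_q(g(b)|x),\qquad K_q(y|x)=\sum_{b:g(b)=y}V(b|x).
\end{equation}
In particular, a stationary solution exists.
\end{lemma}

\begin{proof}
Since $\lambda=\Rna(D)+sD$, equation \eqref{e:tel} gives
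$\int\sigma\,d\Lambda=0$. Where $\sigma=0$, outputs with the same label have the
same tight posterior. Merging them gives a kernel with zero slack, which must be
$K_q$. This proves \eqref{e:fac}. It follows that $I(q,V)=I(q,K_q)$ and
$\bar\rho(q,V,g)=\bar\rho(q,K_q)$ almost surely.

For continuous $\varphi$, telescoping $\E\varphi(q_{i+1})-\E\varphi(q_i)$ gives
$\int[\sum_b(qV)(b)\varphi(\pi_bT)-\varphi(q)]\,d\Lambda=0$. With \eqref{e:fac},
this is the invariance of $\nu$. The hypotheses give
$\int I\,d\nu\leq\Rna(D)$ and $\int\bar\rho\,d\nu\leq D$. Integrating
\eqref{e:bell} gives $\int(I+s\bar\rho)\,d\nu=\lambda$, so both are equalities.
For the last claim, take $B^n=Y^n$ attaining $\Rna_{0,n}(D)$.
\end{proof}

\section{Coding Theorem and Its Converse}

\begin{definition}(Matching)
The source is \emph{matched} to a channel at $(D,\kappa)$ if $(D,\kappa)$ is
achievable and $\Rna(D)=C(\kappa)$.
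\end{definition}

\begin{definition}(Finite-State Solution)
A stationary solution is \emph{finite-state} if its support has a finite
partition into closed sets $S_u$, $u\in\cU$, with two properties. On $S_u$, the
maps $K_q$, $Q_q$ and $v(q)$ take constant values $K_u$, $Q_u$ and $v_u$. There
is a map $f:\cU\times\cY\to\cU$ with $\Phi_y(S_u)\subset S_{f(u,y)}$ whenever
$Q_u(y)>0$.
\end{definition}

Such a reproduction is driven by the automaton $U_{i+1}=f(U_i,Y_i)$. By
\eqref{e:foc}, its kernels are
\[
K_u(y|x)=Q_u(y)\exp\big\{\lambda+v_u(x)-s\rho(x,y)-(Tv_{f(u,y)})(x)\big\}.
\]

The following lemma is the main step of the converse. A reproduction with
finitely many kernels could conceivably need its entire past to decide which
kernel to use. Optimality rules this out.

\begin{lemma}\label{l:rigid}
Let $D$ be regular. If $K_q$ takes finitely many values on the support $S$ of a
stationary solution, then that solution is finite-state.
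\end{lemma}

\begin{proof}
Let $h(q,q')=\osc(\log q-\log q')$ be Hilbert's metric, which induces the usual
topology on $\Pi$. On the compact set $S$ the map $K_q$ is continuous with
finite range. So there is $\delta>0$ such that $K_q=K_{q'}$ whenever
$q,q'\in S$ and $h(q,q')\leq\delta$. Call such points neighbours.

Let $q,q'$ be neighbours, and let $Q_q(y)>0$. Both points are updated by
multiplying by the same positive vector, normalizing, and applying $T$. The
first two operations preserve $h$, and the third does not increase it. Hence
$\Phi_y(q)$ and $\Phi_y(q')$ are neighbours. Substituting
$\pi_y(q)=q\circ K_q(y|\cdot)/Q_q(y)$ in \eqref{e:foc}, and subtracting the same
equation at $q'$, we obtain
\begin{equation}\label{e:diff}
v(q)-v(q')=T\big[v(\Phi_y(q))-v(\Phi_y(q'))\big]
-\log\frac{Q_q(y)}{Q_{q'}(y)}\,\one .
\end{equation}
Let $\omega\leq2L$ be the supremum of $\osc(v(q)-v(q'))$ over neighbours. By
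\eqref{e:diff}, $\omega\leq\tau\omega$, so $\omega=0$. Thus $v(q)-v(q')$ is a
constant vector. By Lemma~\ref{l:tight}(i), its $q$-mean is at most $0$ and its
$q'$-mean is at least $0$, so it vanishes. This holds for all neighbours, and
\eqref{e:diff} now gives $Q_q=Q_{q'}$.

Let the $S_u$ be the connected components of the neighbour graph. Points in
different components are more than $\delta$ apart, so the components are closed
and finite in number. The maps $K_q$, $Q_q$, $v(q)$ are constant on each. Since
$\Phi_y$ sends neighbours to neighbours, it sends $S_u$ into one component
whenever $Q_u(y)>0$.
\end{proof}

\begin{theorem}\label{t:main}
(Existence of a Matched Channel). Let $D$ be regular. The following are
equivalent.

{\bf (1)} The source is matched at $(D,\kappa)$ to some channel of finite type,
for some $\kappa$.

{\bf (2)} There is a finite-state solution at $D$.

{\bf (3)} The source is matched at $(D,\kappa)$, for some $\kappa$, to a unit
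memory channel with input alphabet $\cX$, by the code $A_i=X_i$, $Y_i=g(B_i)$
for a fixed map $g$.
\end{theorem}

\begin{proof}
(1)$\Rightarrow$(2). By \eqref{e:cap}, Lemma~\ref{l:lim} applies to codes
achieving $(D,\kappa)$. Along the subsequence defining $\Lambda$, the time
average of $I(X_i;B_i|B^{i-1})$ tends to $\Rna(D)=C(\kappa)$. By \eqref{e:cap}
again, the time average of $I(A^i;B_i|X_i,B^{i-1})$ tends to zero. Pinsker's
inequality gives
\[
I(A^i;B_i|X_i,B^{i-1})\geq\frac12\,\E\sum_xq_i(x)
\min_{p\in\cW}\|p-V_i(\cdot|x)\|_1^2 .
\]
So, $\Lambda$-almost surely, every row of $V$ lies in $\cW$. By \eqref{e:fac},
$K_q$ lies in a fixed finite set for $\nu$-almost every $q$, and by continuity
for every $q\in S$. Lemma~\ref{l:rigid} shows that $\nu$ is finite-state.

(2)$\Rightarrow$(3). We use the test channel as the channel, with a divergence
cost as in \cite{grv,gc} and a finite-state output law as in \cite{spp}. Put
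$m(u,x)=\int_{S_u}q(x)\,d\nu$. Invariance of $\nu$ gives $\int q\,d\nu=\mu$ and
\[
m(u^+,x^+)=\sum_{u,y:f(u,y)=u^+}\ \sum_xm(u,x)K_u(y|x)T(x,x^+).
\]
Let $(U_0,X_0)\sim m$, draw $Y_i$ from $K_{U_i}(\cdot|X_i)$, and set
$U_{i+1}=f(U_i,Y_i)$. Then $(U_i,X_i)\sim m$ for all $i$. Take
$B_i=(Y_i,U_{i+1})$ as the channel output. The first channel use is the
resulting kernel from $X_0$ to $B_0$. For later uses, set
\begin{equation}\label{e:chan}
W\big((y,u^+)\,|\,x,(y',u)\big)=K_u(y|x)1\{u^+=f(u,y)\},\qquad
\gamma\big(x,(y',u)\big)=\mathbb D\big(K_u(\cdot|x)\|Q_u\big).
\end{equation}
Uncoded transmission has mean distortion $D$ at each time. Since $Q_q=Q_u$ on
$S_u$, its mean cost at each time $i\geq1$ is
$\kappa=\int I(q,K_q)\,d\nu=\Rna(D)$. For any input process, mutual information
is at most the mean divergence from a reference output law, so
$I(A^i;B_i|B^{i-1})\leq\E\gamma(A_i,B_{i-1})$ for $i\geq1$. Hence
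$C(\kappa)\leq\kappa=\Rna(D)$, and \eqref{e:dpi} gives equality.

(3)$\Rightarrow$(1). A unit memory channel is of finite type.
\end{proof}

For a memoryless source $\Pi=\{\mu\}$, so (2) always holds. The binary pair of
\cite{ksc} is an instance of (3). There the state is the previous output, and
the cost in \eqref{e:chan} depends only on $x\oplus y'$, so it is an affine
function of the cost used in \cite{ksc}.

\subsection{Matching to a Given Channel}

\begin{definition}(Finite-State Realization)
Consider a unit memory channel and a finite-state solution. A \emph{finite-state
realization} is a deterministic code
\[
A_i=\phi(X_i,U_i,B_{i-1}),\qquad Y_i=g(B_i,U_i,B_{i-1}),\qquad
U_{i+1}=f(U_i,Y_i),
\]
together with a nonempty set $\cZ\subset\cU\times\cB$ that $(U_i,B_{i-1})$
cannot leave, such that for $(u,b')\in\cZ$ the law of $Y_i$ given
$(X_i,U_i,B_{i-1})=(x,u,b')$ is $K_u(\cdot|x)$.
\end{definition}

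Call the budget $\kappa$ \emph{tight} if $C(\kappa')<C(\kappa)$ for all
$\kappa'<\kappa$. A channel without a cost constraint is covered by taking
$\gamma=0$ and $\kappa=0$.

\begin{theorem}\label{t:given}
(Necessary and Sufficient Conditions for a Given Channel). Let $D$ be regular,
let the channel be positive with unit memory, and let $\kappa$ be tight. The
source is matched to this channel at $(D,\kappa)$ if and only if both of the
following hold.

{\bf (1)} $\Rna(D)=C(\kappa)$.

{\bf (2)} Some finite-state solution at $D$ has a finite-state realization for
which the chain $(X_i,U_i,B_{i-1})$ has an invariant law on $\cX\times\cZ$ with
mean distortion $D$ and mean cost at most $\kappa$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Since $T$ and $W$ are positive, the recurrent classes of the
chain have the form $\cX\times\cZ_j$. The invariant law is a mixture of the
invariant laws of these classes. Divide the block into intervals proportional to
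the mixture weights. In interval $j$, fix $(u,b')\in\cZ_j$, send any input until
the output $b'$ appears, and then run the code from state $u$. The expected
waiting time is bounded. By the ergodic theorem for finite chains, $(D,\kappa)$
is achieved.

\emph{Necessity.} Condition (1) is part of the definition of matching. A law $P$
on $\cA\times\cB$ defines $(A,B')\sim P$ and $B\sim W(\cdot|A,B')$. Put
$I_P=I(A;B|B')$ and $P\gamma=\E\gamma(A,B')$. Call $P$ \emph{balanced} if $B$
and $B'$ have the same law. Using $P(a|b')$ as the input rule shows that
\begin{equation}\label{e:bal}
I_P\leq C(P\gamma)\quad\text{for every balanced }P.
\end{equation}

Take codes achieving $(D,\kappa)$, and let $\alpha_i$ be the kernel from $X_i$
to $A_i$ given $B^{i-1}$. Let $Z=(q,B',\alpha,g)$ have as its law a weak limit
point of the time averages of the laws of $(q_i,B_{i-1},\alpha_i,g_i)$. Put
$V(b|x)=\sum_a\alpha(a|x)W(b|a,B')$. By the proof of Theorem~\ref{t:main}, the
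law $\nu$ of $q$ is a finite-state solution, and \eqref{e:fac} holds. Given $Z$,
draw $X\sim q$, $A\sim\alpha(\cdot|X)$ and $B\sim W(\cdot|A,B')$. Telescoping as
in Lemma~\ref{l:lim} shows that $(\Phi_{g(B)}(q),B)$ has the law of $(q,B')$. In
particular the law $P$ of $(A,B')$ is balanced. Also $P\gamma\leq\kappa$. By
\eqref{e:bal} and the chain rule,
\begin{equation}\label{e:chain}
\Rna(D)\geq I_P=I(Z;B|B')+I(X;B|Z)+I(A;B|X,Z).
\end{equation}
The middle term equals $\Rna(D)$, so the other two vanish.

Let $O(b|b')$ be the law of $B$ given $B'$. Let $\cZ$ be the set of $(u,b')$ for
which $\{q\in S_u,B'=b'\}$ has positive probability. On each such event, the
following hold almost surely, in addition to \eqref{e:fac}:
\begin{itemize}
\item $qV=O(\cdot|b')$;
\item $W(\cdot|a,b')=V(\cdot|x)$ and $P(a,b')>0$ whenever $\alpha(a|x)>0$;
\item $(f(u,g(b)),b)\in\cZ$ for every $b$.
\end{itemize}
For each $(u,b')\in\cZ$ select one value of $Z$ with these properties. Use its
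$g$ as $g(\cdot,u,b')$, and choose $\phi(x,u,b')$ in the support of
$\alpha(\cdot|x)$. This is a finite-state realization, and its kernel from $X_i$
to $B_i$ is $V(b|x)=c_bK_u(g(b)|x)$. Because $Q_q$ is constant on $S_u$,
\emph{every} prior $q\in S_u$ gives the output law $O(\cdot|b')$ and the
posteriors $\pi_{g(b)}(q)$.

Run this code with $(q_0,B_{-1})$ distributed as $(q,B')$ and $X_0\sim q_0$. The
conditional law $q_i$ of $X_i$ given $(q_0,B_{-1}^{i-1})$ has distribution $\nu$
for all $i$, so the mean distortion is always $D$. The outputs form the
stationary chain with kernel $O$. Let $P_i$ be the law of $(A_i,B_{i-1})$. It
induces the same law of $(B',B)$ as $P$, and its support lies in that of $P$.
The chain rule in \eqref{e:chain}, with $Z=(q_i,B_{i-1})$, gives
$I_{P_i}=\Rna(D)=I_P$.

Among laws that induce a fixed law of $(B',B)$, the functional $I_P$ is affine.
So for small $\eta>0$, the law $P+\eta(P-P_i)$ is balanced and has information
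$C(\kappa)$. By \eqref{e:bal} and tightness, its cost is at least
$\kappa\geq P\gamma$. Hence $P_i\gamma\leq P\gamma\leq\kappa$. The Ces\`aro
limit of the laws of $(X_i,U_i,B_{i-1})$ is the required invariant law.
\end{proof}

\section{Symbol-by-Symbol JSCC of Markov Sources with Hamming Distortion}

In this section $\cY=\cX$ and $\rho(x,y)=1\{x\neq y\}$. We first show that
condition (2) of Theorem~\ref{t:main} holds at low distortion. We then find
where it fails for sources with weak memory. In both cases regularity follows
from Proposition~\ref{p:reg}.

\subsection{Matching at Low Distortion}

The next lemma rests on the local invariance of optimal posteriors, which is
familiar in rational inattention \cite{cdl}.

\begin{lemma}\label{l:one}
Let $D$ be regular. Suppose every letter $y$ has a tight posterior $\pi_y$ at
$\mu$, and these span a simplex containing $\Pi$ in its interior. Then the
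source is matched at distortion $D$ to a positive unit memory channel from $\cX$
to $\cX$, with $A_i=X_i$ and $Y_i=B_i$.
\end{lemma}

\begin{proof}
Let $q=\sum_yQ(y)\pi_y\in\Pi$, so that $Q>0$. Then
$J(q)-H(q)+\lambda\leq\sum_yQ(y)F_y(\pi_y)=qw(\mu)+\lambda$. Thus $w(\mu)$
supports $J-H$ at $q$, and $w(q)=w(\mu)$. Hence $Q_q=Q$ and $\Phi_y(q)=\pi_yT$.
A stationary solution, which exists by Lemma~\ref{l:lim}, is therefore supported
on the points $\pi_yT$. It is finite-state, with $f(u,y)$ depending only on $y$.
The channel \eqref{e:chan} reduces to $W(y|x,y')=K_{\pi_{y'}T}(y|x)>0$.
\end{proof}

Here $(X_i,Y_i)$ is a Markov chain with positive transitions. As in \cite{ksc},
the excess distortion probability at any level $d>D$ then decays exponentially,
by Hoeffding's inequality for Markov chains \cite{go}.

\begin{proposition}\label{p:low}
The conclusion of Lemma~\ref{l:one} holds for every positive $T$ whenever
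$0<D<(N-1)t^{(3-\tau)/(1-\tau)}$.
\end{proposition}

\begin{proof}
By \eqref{e:foc}, a tight posterior at $q$ has
$\osc(\log\pi-\log q)\leq L+s+\tau L=2L$, so its entries are at least
$te^{-2L}$. The minimizers for parameter $s$ thus have distortion at least
$d(s)=(N-1)te^{-2s/(1-\tau)}$. Let $s$ be any slope at $D$, and let $s'>s$.
Using the minimizers for $s'$ in the problem for $s$ gives
$\lambda(s)\leq\lambda(s')-(s'-s)d(s')$. By \eqref{e:dual},
$\lambda(s')-\lambda(s)\leq(s'-s)D$. Letting $s'\downarrow s$ yields
$D\geq d(s)$, and so $e^{-s}<t\leq1/N$. In particular $0$ is not a slope, so
$\Rna(D)>0$, and $D$ is regular by Proposition~\ref{p:reg}(ii).

By Lemma~\ref{l:tight}(iii), a mixture of tight posteriors that omits the letter
$x$ gives $x$ mass at most $e^{-s}<t$, so it is not in $\Pi$. Hence all $N$
letters are used at $\mu$, and the boundary of their simplex misses $\Pi$. The
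convex set $\Pi$ contains $\mu$, so it lies in the interior of the simplex.
\end{proof}

\subsection{The Matching Threshold for Sources with Weak Memory}

Let $N\geq3$ and $\mu_1>\dots>\mu_N>0$. For a stochastic matrix $G$ with
$\mu G=\mu$, consider the sources
\[
T_\theta=(1-\theta)\one\mu+\theta G,\qquad0\leq\theta<1 .
\]
Let ${\bf e}_x$ denote the unit vectors, and put
$\psi={\bf e}_1/\mu_1-{\bf e}_2/\mu_2$. We impose three conditions.
\begin{itemize}
\item[\bf(G1)] The vectors $\one,\psi,G\psi,\dots,G^{N-2}\psi$ span
$\mathbb R^N$.
\item[\bf(G2)] For $2\leq k<N$, the bilinear form
$\sum_{x,x'}\xi(x)\mu_xG(x,x')\zeta(x')$ is nondegenerate on the space of
vectors that are constant on $\{1,\dots,k\}$.
\item[\bf(G3)] $G(1,N)\neq G(2,N)$.
\end{itemize}
These hold on an open set of full measure in the polytope of admissible $G$.
Indeed, the affine hull of the polytope consists of the matrices that fix $\one$
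and act as an arbitrary linear map on $\{\zeta:\mu\zeta=0\}$. Each condition
excludes the zeros of a polynomial that is not identically zero on this hull.
For (G1), take a map for which $\psi$ is cyclic. For (G2), take the identity.
For (G3), take a map sending ${\bf e}_N-\mu_N\one$ to $\psi$.

Put $D_k=\sum_{x=2}^N\min(\mu_k,\mu_x)$, so that
$(N-1)\mu_N=D_N<\dots<D_2=1-\mu_1$. The rate is zero from $D_2$ on.

\begin{theorem}\label{t:thr}
(Matching Threshold). Assume (G1)--(G3), and let ${\cal I}$ be a compact subset
of $(0,1-\mu_1)\setminus\{D_3,\dots,D_N\}$. There is $\theta_0>0$ such that the
following hold for all $0<\theta<\theta_0$ and $D\in{\cal I}$.

{\bf (1)} If $D<(N-1)\mu_N$, the source $T_\theta$ is matched at distortion $D$,
uncoded, to a positive unit memory channel from $\cX$ to $\cX$.

{\bf (2)} If $D>(N-1)\mu_N$, the source $T_\theta$ is not matched at distortion
$D$ to any channel of finite type, whatever the cost function and the budget.
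\end{theorem}

\begin{proof}
By compactness, it suffices to take a sequence of pairs $(\theta,D_\theta)$ with
$\theta\downarrow0$ and $D_\theta\to D\in{\cal I}$, and to prove the claim at
$D_\theta$ for all late terms. All limits below are along this sequence or a
subsequence.

\emph{Step 1: the memoryless limit.} Write
$D=(k-1)\ell+\sum_{x>k}\mu_x$, where $2\leq k\leq N$, $\mu_{k+1}<\ell<\mu_k$ and
$\mu_{N+1}=0$. Then $k=N$ exactly when $D<(N-1)\mu_N$. We use Erokhin's solution
\cite{ero} for the memoryless source $\mu$. Its RDF is positive at $D$ and has
derivative $-s_0$, where $e^{-s_0}=\ell/(1-D)$. It is attained by the kernel
$K^0$ that uses only the letters $y\leq k$, with output law and posteriors
\[
Q^0(y)=\frac{\mu_y-\ell}{1-D-\ell},\qquad
\pi^0_y(x)=\begin{cases}1-D,&x=y,\\ \ell,&x\leq k,\ x\neq y,\\
\mu_x,&x>k.\end{cases}
\]
By Proposition~\ref{p:reg}(iii), $K^0$ is the only minimizer of
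$I(\mu,K)+s_0\bar\rho(\mu,K)$. The $\pi_y^0$ are linearly independent. Their
span $\cE$ is generated by $\mu$ and the vectors ${\bf e}_y-{\bf e}_{y'}$ with
$y,y'\leq k$. So $\cE^\perp$ consists of the $\zeta$ that are constant on
$\{1,\dots,k\}$ and satisfy $\mu\zeta=0$.

For $T=T_\theta$ we have $\tau\leq\theta$, $t\geq(1-\theta)\mu_N$, and
$\pi T-\mu=\theta(\pi-\mu)G$. Hence $|J|\leq\theta L$ on $\Pi$. By
\eqref{e:bell} at $\mu$, the function $\lambda(s)$ converges to its memoryless
counterpart, uniformly for bounded $s$. The slopes at $D_\theta$ are bounded, so
by \eqref{e:dual} they tend to $s_0$, and the rates have a positive limit. Thus
$D_\theta$ is eventually regular. Every limit point of the kernels $K_q$,
$q\in\Pi$, minimizes $I(\mu,K)+s_0\bar\rho(\mu,K)$. Therefore $K_q\to K^0$ and
$\pi_y(q)\to\pi_y^0$ for $y\leq k$, uniformly in $q\in\Pi$.

Eventually no letter $y>k$ is used at any $q\in\Pi$. To see this, note that
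$Tv(\pi T)=O(\theta)$, since this vector has oscillation at most $\theta L$ and
$\pi$-mean $J(\pi T)$. By \eqref{e:foc}, a tight posterior for $y$ would equal
$\pi_1(q)\circ\exp\{s(\rho_1-\rho_y)+O(\theta)\}$. Its total mass would tend to
$1+(e^{s_0}-1)(\mu_y-\ell)<1$, which is impossible.

If $k=N$, then $\mu$ is interior to the simplex of the $\pi_y^0$, while $\Pi$
shrinks to $\{\mu\}$. Lemma~\ref{l:one} then proves (1).

Now let $k<N$, and suppose that matching is possible along a subsequence. By
Theorem~\ref{t:main} there are finite-state solutions, with supports
$S=\bigcup_uS_u$. The remaining steps derive a contradiction.

\emph{Step 2: eventually $S$ is finite.} Otherwise, along a subsequence, some
$S_u$ contains points $q\neq q'$. We may assume that $(q-q')/|q-q'|$ tends to a
unit vector $\delta$, which satisfies $\delta\one=0$. Let $M_{u,y}$ be the
diagonal matrix with diagonal $K_u(y|\cdot)$. Since $Q_q=Q_{q'}$, for $y\leq k$
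we have
\[
(q-q')M_{u,y}\one=0,\qquad
\Phi_y(q)-\Phi_y(q')=\frac{\theta}{Q_u(y)}(q-q')M_{u,y}G .
\]
The two images lie in $S_{f(u,y)}$, so we can iterate. For any word
$y_0,\dots,y_j$ of letters at most $k$, with $u_0=u$ and $u_{i+1}=f(u_i,y_i)$,
\[
(q-q')M_{u_0,y_0}G\cdots M_{u_{j-1},y_{j-1}}G\,M_{u_j,y_j}\one=0 .
\]
Divide by $|q-q'|$ and pass to the limit. Each $M_{u,y}$ becomes the diagonal
matrix of $K^0(y|\cdot)$, and these matrices sum to the identity. Summing over
$y_0,\dots,y_{j-1}$ gives $\delta G^jK^0(y|\cdot)=0$ for all $j\geq0$ and
$y\leq k$. But
\[
\frac{K^0(1|\cdot)}{Q^0(1)}-\frac{K^0(2|\cdot)}{Q^0(2)}=(1-D-\ell)\psi .
\]
So $\delta G^j\psi=0$ for all $j$, which contradicts (G1).

\emph{Step 3: eventually $w$ is constant on $S$.} Otherwise, along a
subsequence, choose $q,q'$ in the finite set $S$ for which $\eta=|w(q)-w(q')|$
is positive and as small as possible. We may assume that $(w(q)-w(q'))/\eta$
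tends to a unit vector $\xi$. For $y\leq k$ write $\pi_y=\pi_y(q)$ and
$\pi_y'=\pi_y(q')$. By \eqref{e:foc},
\[
\log\pi_y-\log\pi'_y=w(q)-w(q')-T\big[v(\pi_yT)-v(\pi'_yT)\big].
\]
We have $\pi_yT-\pi_y'T=\theta(\pi_y-\pi_y')G$ and
$|\pi_y-\pi_y'|\leq|\log\pi_y-\log\pi_y'|$. By Lemma~\ref{l:tight}(i), the last
term of the display therefore has norm $O(\theta)|\log\pi_y-\log\pi_y'|$. It
follows that $(\log\pi_y-\log\pi_y')/\eta\to\xi$, and hence
\begin{equation}\label{e:lin}
(\pi_y-\pi'_y)/\eta\to\pi_y^0\circ\xi .
\end{equation}
The entries on the left sum to zero. So $\pi_y^0\xi=0$ for all $y\leq k$, that
is, $\xi\in\cE^\perp$.

By Lemma~\ref{l:tight}(i), $w$ is Lipschitz on $\Pi$ with constant $2/t$. Thus
$|w(\pi_yT)-w(\pi_y'T)|=O(\theta\eta)$, which is eventually less than $\eta$.
Both points lie in $S$, so the minimality of $\eta$ forces
$w(\pi_yT)=w(\pi_y'T)$. The two points then have the same tight posteriors.
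Their difference $\theta(\pi_y-\pi_y')G$ lies in the span of the $k$ posteriors
that they use, and this span converges to $\cE$. By \eqref{e:lin},
$(\pi_y^0\circ\xi)G\in\cE$. Averaging over $y$ with weights $Q^0(y)$ gives
$(\mu\circ\xi)G\in\cE$.

So $(\mu\circ\xi)G\zeta=0$ for all $\zeta\in\cE^\perp$. The same holds for
$\zeta=\one$, because $\mu\xi=0$. These $\zeta$ span the vectors that are
constant on $\{1,\dots,k\}$, and $\xi$ is a nonzero vector of that space. This
contradicts (G2).

\emph{Step 4: conclusion.} By Step 3, all points of $S$ use the same posteriors
$\pi_1,\dots,\pi_k$. The points $\pi_1T$ and $\pi_2T$ belong to $S$, so
$(\pi_1-\pi_2)G$ lies in the span of these posteriors. In the limit,
$({\bf e}_1-{\bf e}_2)G\in\cE$. A vector of $\cE$ whose entries sum to zero
vanishes outside $\{1,\dots,k\}$. Since $k<N$, we get $G(1,N)=G(2,N)$, which
contradicts (G3).
\end{proof}

As an example, take
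\[
\mu=\Big(\frac12,\frac13,\frac16\Big),\qquad
G=\begin{bmatrix}1&0&0\\0&1/2&1/2\\0&1&0\end{bmatrix}.
\]
Here $\psi=(2,-3,0)$ and $G\psi=(2,-\frac32,-3)$, which gives (G1). In the basis
${\bf e}_1+{\bf e}_2$, ${\bf e}_3$, the form in (G2) has the nonsingular matrix
$\frac16\left[\begin{smallmatrix}5&1\\1&0\end{smallmatrix}\right]$. Condition
(G3) reads $0\neq\frac12$. So for fixed $D$ and all sufficiently small
$\theta>0$, this ternary source can be matched to a channel of finite type if
$0<D<\frac13$, and cannot if $\frac13<D<\frac12$.

The failure in Theorem~\ref{t:thr}(2) leaves a positive gap. For a fixed channel
and budget, a diagonal argument shows that the set of achievable distortions is
closed. So for each channel of finite type with $C(\kappa)\leq\Rna(D)$, there is
$d>D$ such that $(d,\kappa)$ is not achievable. Since $\rho$ is bounded, no
sequence of codes within the budget has vanishing excess distortion probability
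at level $d$.

\section{Conclusions}

At a regular distortion level, a positive finite Markov source can be matched to
a channel of finite type exactly when its nonanticipative RDF has a finite-state
solution. Over a positive unit memory channel with a tight budget, matching
requires a deterministic finite-state realization of such a solution. For
Hamming distortion the solution exists at low distortion. For generic sources
with weak memory on $N\geq3$ letters it does not exist above $(N-1)\mu_{\min}$,
away from the levels $D_k$. We have not determined whether regularity can be
dropped, whether channels with a hidden random state allow further matches, or
where the threshold lies when the memory is strong.

\end{document}
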